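\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\Sec}{\operatorname{Sec}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\sym}[2]{\langle #1\colon #2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Strong configuration tracking with uncompensated external forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when the trajectories of a smooth affine connection control system with unbounded controls approximate every curve on the configuration manifold. We give a sufficient condition for this to be possible from every initial velocity and under every external force that is affine in the velocities. The earlier criterion of Barbero-Li\~n\'an and Sigalotti, based on kinematic reduction, leaves the initial velocity free and requires a force that the controls can compensate. When the controls generate a distribution of corank one, as they do for one degree of underactuation, our condition is also necessary, and it fails exactly in the presence of one of three explicit local obstructions. As an application, the ellipsoidal submarine with three controls has the strong tracking property for every diagonal inertia matrix and every such force.
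\end{abstract}

\maketitle

\section{Introduction}

A mechanical control system has the configuration tracking property (CTP) if its trajectories approximate uniformly every curve on the configuration manifold $Q$. It has the strong configuration tracking property (SCTP) if, moreover, their initial velocity can be prescribed. The second property is the relevant one for a vehicle that is already moving when it receives its task.

Sufficient conditions for the SCTP were obtained by averaging in \cite[Theorem 12.26]{BL} and in \cite{BS10}, the latter motivated by the submarine of \cite{CS}. In \cite{BS10}, Barbero-Li\~n\'an and Sigalotti construct cones $\K_l$ of accelerations that oscillating controls can produce, and they prove the SCTP when these cones fill the tangent spaces. The recent theorem of Rissel and Tucsnak \cite{RT} on quadratic systems rests on a saturation hypothesis of the same kind.

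Less is known when the cones do not fill the tangent spaces. Tracking can then come from a driftless model, as for the swimmers of \cite{CM}. The most general criterion we know is that of \cite{BS15}, recalled in Theorem~\ref{thm:old}. It assumes that two consecutive cones are linear and of constant rank, and that the external force belongs to the larger one. Its conclusion is the CTP only. These restrictions keep the unactuated momentum equal to zero, as kinematic reduction requires. More recent work on Lie extensions \cite{Ag,BP} is directed at controllability. For systems underactuated by one control, Nightingale, Hind and Goodwine \cite{NHG} show how to come to rest from a nonzero velocity when a certain symmetric form is indefinite.

Here the unactuated momentum is arbitrary. Throughout, the data are smooth, the controls are unbounded, and forces are affine in the velocities. The results are the following.
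\begin{enumerate}
\item Theorem~\ref{thm:main} gives the SCTP \emph{for every force} under two conditions that do not involve the force. The first holds, for instance, if the linear part of the cones is bracket generating. The second is an inequality, needed only on a dense set, which says that every velocity can be either braked or held. The cones need not be linear or of constant rank.
\item When the controls generate a distribution of corank one, in the sense of \eqref{eq:H}, these conditions are also necessary. Theorem~\ref{thm:iff} characterizes the SCTP by the absence of three local obstructions. It also shows that, in this class, the SCTP of the unforced system implies the SCTP for every force.
\item For forces that can be compensated, Proposition~\ref{prop:comp} removes the linearity and constant rank assumptions on the cones from the criterion of \cite{BS15}. For unforced left-invariant systems of corank one, this proposition and Theorem~\ref{thm:main} account for all cases of the CTP (Corollary~\ref{cor:group}).
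\end{enumerate}
The hypotheses of \cite{BS15} alone do not imply the SCTP (Section~\ref{ex:limits}), so a new condition is unavoidable in (1). In corank larger than one we prove sufficiency only.

The approximating trajectories alternate fast transfers with waiting phases. A transfer may leave the system with a very large velocity. The main estimate, Lemma~\ref{lem:hold}, shows that the system can nevertheless wait for a time that does not depend on this velocity.

Section~\ref{S2} fixes the notation, and Section~\ref{S3} presents the tracking problem and the known results that we use. The sufficient conditions are proved in Section~\ref{S4} and the characterization in Section~\ref{S5}. Section~\ref{S6} treats the submarine and two further examples.

\section{Notation and preliminaries}\label{S2}

Let $Q$ be an $n$-dimensional manifold with tangent projection $\tau_Q\colon TQ\to Q$, and let $\mathfrak X(Q)$ be its space of vector fields. Manifolds, functions, forms and vector fields are of class $\mathcal C^\infty$. For $\X\subset\mathfrak X(Q)$ we write $\X(q)=\{X(q)\mid X\in\X\}$. The Lie algebra generated by $\X$ is $\Lie(\X)$, and its evaluation at $q$ is $\Lie_q(\X)$. The space of sections of a subbundle $H\subset TQ$ is $\Sec(H)$, and $H$ is \emph{bracket generating} if $\Lie_q(\Sec(H))=T_qQ$ for all $q$. The local flow of $X$ is $e^{sX}$. For $s\in\R$ we set $s^-=\max(0,-s)$.

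Fix an affine connection $\nabla$ and control vector fields $\Y=\{Y_1,\dots,Y_k\}$. A \emph{force} is a smooth map $F\colon\R\times TQ\to TQ$ of the form
\[
F(t,v)=F_0(t,q)+F_1(t,q)v\in T_qQ,\qquad v\in T_qQ,
\]
with $F_1(t,q)$ linear. The forced affine connection control system $\Sigma_F$ is
\[
\nabla_{\dot\xi}\dot\xi=F(t,\dot\xi)+\sum_{a=1}^k u_a(t)Y_a(\xi).
\]
Its \emph{trajectories} are the solutions on compact intervals with $\dot\xi$ absolutely continuous and $u\in L^\infty$. No a priori bound is imposed on $u$. The unforced system is $\Sigma_0$.

In coordinates $(q,v)$ on $TQ$, the geodesic spray is $S=(v,-\Gamma(v,v))$, where $\Gamma$ is the symmetric bilinear map defined by the Christoffel symbols. The vertical lift of $X$ is $X^V=(0,X)$. The symmetric product $\sym{X}{X'}=\nabla_XX'+\nabla_{X'}X$ satisfies (see \cite{BL})
\begin{equation}\label{eq:triple}
[X^V,[S,X'^V]]=\sym{X}{X'}^V .
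\end{equation}

\section{Tracking problem}\label{S3}

Fix a distance on $Q$ that induces its topology. We use the terminology of \cite{BS15}.

\begin{defn}
A $\mathcal C^1$ curve $\gamma\colon[t_0,t_1]\to Q$ is \emph{trackable} for $\Sigma_F$ if it is a uniform limit of trajectories $\xi$ with $\xi(t_0)=\gamma(t_0)$. It is \emph{strongly trackable} if these can be chosen with $\dot\xi(t_0)=\dot\gamma(t_0)$. The system has the \emph{CTP} (respectively, the \emph{SCTP}) if, for every $T>0$, all $\mathcal C^1$ curves $[0,T]\to Q$ are trackable (respectively, strongly trackable).
\end{defn}

\subsection{Tracking results for control-affine systems}

The next lemma is classical \cite{SL,Liu}. We need it with a drift, so we recall the usual proof by conjugation (compare \cite{ABS}). The elements of a family of vector fields count among its iterated brackets.

\begin{lemma}\label{lem:brackets}
Let $G_0$ be a time-dependent vector field and $\mathscr G$ a family of vector fields on a manifold. Let $x(\cdot)$ solve
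\[
\dot x=G_0(t,x)+\sum_{i=1}^m a_i(t)\Theta_i(x),\qquad t\in[t_0,t_1],
\]
where the $a_i$ are smooth and the $\Theta_i$ are iterated brackets of elements of $\mathscr G$. Then $x(\cdot)$ is a uniform limit of solutions, with the same initial point, of equations of the same form in which $\Theta_i\in\mathscr G$ and $a_i(t_0)=0$ for all $i$.
\end{lemma}

\begin{proof}
Single out one bracket and write the equation as $\dot x=G+a(t)[A,B]$. Put $\phi=\eta\sin\omega(t-t_0)$ and $\psi=2\eta^{-1}a(t)\sin\omega(t-t_0)$, and consider
\begin{equation}\label{eq:osc}
\dot x=G+\dot\phi A+\psi B .
\end{equation}
In the variable $y=e^{-\phi A}(x)$ this reads
\[
\dot y=(e^{\phi A})^*(G+\psi B)=G+\psi B+\psi\phi[A,B]+O(\eta),
\]
uniformly on a compact neighbourhood of the given solution. The mean of the right-hand side over the phase $\omega(t-t_0)$ is $G+a[A,B]+O(\eta)$. By first-order averaging and continuous dependence, the solution of \eqref{eq:osc} converges uniformly to the given one when first $\omega\to\infty$ and then $\eta\to0$.

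Equation \eqref{eq:osc} contains one bracket operation fewer than the original one, so finitely many steps remove all brackets. Finally, a change of the coefficients that is small in $L^1$ makes them vanish at $t_0$.
\end{proof}

\subsection{Previous configuration tracking results}

For $A\subset\mathfrak X(Q)$ put ${\rm L}(A)=A\cap(-A)$. The cones of \cite{BS10} are
\[
\K_0=\overline{{\rm span}_{\mathcal C^\infty(Q)}\Y},\qquad
\K_l=\overline{\K_{l-1}-{\rm co}\{\sym ZZ\mid Z\in{\rm L}(\K_{l-1})\}},
\]
where co is the convex hull and closures are taken in $\mathfrak X(Q)$ for uniform convergence on compact sets. They increase with $l$. Statements of \cite{BS10,BS15} are quoted with the numbering of the arXiv versions.

\begin{prop}[{\cite[Proposition 4.1]{BS10}, \cite[Propositions 3.5 and 4.2]{BS15}}]\label{prop:known}
\leavevmode
\begin{enumerate}
\item[(a)] Each $\K_l$ is a convex cone. It contains every $V\in\mathfrak X(Q)$ such that $V(q)\in\K_l(q)$ for all $q$.
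\item[(b)] A smooth curve $\gamma$ is strongly trackable for $\Sigma_F$ if $\nabla_{\dot\gamma}\dot\gamma-F(t,\dot\gamma)=\sum_{j=1}^N\lambda_j(t)Z_j(\gamma)$ with $Z_j\in\K_l$ and smooth $\lambda_j\ge0$.
\end{enumerate}
\end{prop}

Part (b) applies on any compact interval, since a time translate of a force is a force. We set
\[
\K=\bigcup_{l\ge0}\K_l,\qquad \LL={\rm L}(\K).
\]
By (a), $\K$ is a convex cone stable under multiplication by nonnegative functions, and $\LL$ is a $\mathcal C^\infty(Q)$-module. By construction, $-\sym ZZ\in\K$ for every $Z\in\LL$.

\begin{corol}\label{cor:K}
Let $W_t$ be a smooth time-dependent vector field with $W_t\in\K$ for every $t$. Then every solution of $\nabla_{\dot\gamma}\dot\gamma=F(t,\dot\gamma)+W_t(\gamma)$ on a compact interval is strongly trackable for $\Sigma_F$.
\end{corol}

\begin{proof}
Using fine partitions of unity $(\lambda_j)$ in time, approximate $W_t$ by finite sums $\sum_j\lambda_j(t)W_{t_j}$, uniformly on compact sets. The corresponding solutions with the initial velocity of $\gamma$ converge uniformly to $\gamma$, and Proposition~\ref{prop:known}(b) applies to each of them.
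\end{proof}

The result that we set out to improve is the following.

\begin{thm}[{\cite[Theorem 4.6]{BS15}}]\label{thm:old}
Suppose that, for some $l\ge1$, the cones $\K_{l-1}(q)$ and $\K_l(q)$ are linear spaces for all $q$, that $\K_{l-1}$, $\K_l$ and $\Lie(\K_{l-1})$ have constant rank, and that $F$ takes its values in the distribution $\K_l$. Then every smooth curve tangent to $\Lie(\K_{l-1})$ is trackable for $\Sigma_F$. If $\Lie(\K_{l-1})$ has rank $n$, the CTP holds.
\end{thm}

\section{Tracking conditions for arbitrary forces}\label{S4}

We first extend kinematic reduction to nonzero unactuated velocities. We then construct the two kinds of motion that are combined in Section~\ref{S4.4}.

\subsection{Kinematic reduction at nonzero velocity}

Let
\[
\D=\{X\in\LL\mid\sym XX\in\LL\}.
\]
These are the decoupling vector fields of Bullo and Lynch \cite{BLy}, with $\LL$ in the role of the input distribution. For $X,X'\in\D$ we have
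\[
\mp2\sym{X}{X'}=-\sym{X\pm X'}{X\pm X'}+\sym XX+\sym{X'}{X'}\in\K,
\]
so $\sym{X}{X'}\in\LL$. Consequently, for smooth functions $a_i$,
\begin{equation}\label{eq:dec}
X_t=\sum_{i=1}^m a_i(t)X_i,\quad X_i\in\D\qquad\Longrightarrow\qquad\partial_tX_t+\nabla_{X_t}X_t\in\LL .
\end{equation}
With this observation, the argument of \cite{BS15} needs no hypothesis on the shape of the cones.

\begin{prop}\label{prop:comp}
Let $\emptyset\ne\X\subset\D$. Suppose that the vector field $q\mapsto-F(t,sX(q))$ belongs to $\K$ for all $t,s\in\R$ and $X\in\X$. Then every solution of $\dot\gamma=\sum_i a_i(t)\theta_i(\gamma)$, with finitely many $\theta_i\in\Lie(\X)$ and smooth $a_i$, is trackable for $\Sigma_F$. If $\Lie_q(\X)=T_qQ$ for all $q$, the CTP holds.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:brackets} we may assume that $\dot\gamma=X_t(\gamma)$, with $X_t$ as in \eqref{eq:dec} and $X_i\in\X$. Since $F$ is affine in the velocity, Corollary~\ref{cor:K} applies with
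\[
W_t=\partial_tX_t+\nabla_{X_t}X_t-\frac1m\sum_{i=1}^mF(t,ma_i(t)X_i)\in\K .
\]
If $\Lie(\X)$ has constant rank, a partition of unity in time puts every smooth curve tangent to it in the required form. The last assertion follows, because a $\mathcal C^1$ curve is a uniform limit of smooth curves with the same initial point.
\end{proof}

By Proposition~\ref{prop:known}(a), Theorem~\ref{thm:old} is contained in the case $\X=\K_{l-1}$.

To deal with other forces and with prescribed initial velocities, we lift $\D$ to $TQ$. Put
\[
\widetilde X=[X^V,S]=\bigl(X,\,-DX\,v-2\Gamma(X,v)\bigr).
\]
For $U\subset Q$ open, let $\g(U)$ be the $\mathcal C^\infty(U)$-module of vector fields on $TU$ generated by the iterated brackets of the fields $\widetilde X$, $X\in\D$. Every $\Theta\in\g(U)$ has the form $(\theta(q),M(q)v)$ in coordinates. We call the vector field $\theta$ its \emph{projection}, and we call $\Theta$ \emph{vertical} if $\theta=0$. Vertical elements change the velocity without changing the configuration. They play the role of the horizontal holonomy of \cite{CGJK}.

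\begin{prop}\label{prop:ext}
Let $F$ be a force. With every $\Theta\in\g(U)$ one can associate a smooth time-dependent vector field $P_\Theta$ on $U$ so that the fields $\Theta^F=\Theta+P_\Theta^V$ have the following property. Let $\Upsilon\colon[t_0,t_1]\to TU$ be an integral curve of
\begin{equation}\label{eq:ext}
S+F^V+\sum_i a_i(t)\Theta_i^F+\sum_j\lambda_j(t)Z_j^V,
\end{equation}
where the sums are finite, $\Theta_i\in\g(U)$, $Z_j\in\K$, the coefficients are smooth, and $\lambda_j\ge0$. Then $\tau_Q\circ\Upsilon$ is a uniform limit of trajectories of $\Sigma_F$ with initial velocity $\Upsilon(t_0)$.
\end{prop}

\begin{proof}
For $X\in\D$ let $\widehat X=\widetilde X+(F_1X)^V$. Fix an expression of $\Theta$ as a combination of brackets of fields $\widetilde X$. Let $\Theta^F$ be the same expression in the fields $\widehat X$, with brackets taken at fixed $t$. Vertical lifts commute, and the bracket of a field $(\theta(q),M(q)v)$ with a vertical lift is a vertical lift. Hence $\Theta^F-\Theta$ is a vertical lift $P_\Theta^V$.

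Evaluating the functions of $q$ along the given curve, we may suppose that the $\Theta_i^F$ in \eqref{eq:ext} are iterated brackets of fields $\widehat X$. Lemma~\ref{lem:brackets}, with time added as a state variable, reduces us to a solution $(q,v)$ of
\begin{align*}
\dot q&=v+X_t,\\
\dot v&=-\Gamma(v,v)+F(t,v)-DX_t\,v-2\Gamma(X_t,v)+F_1X_t+\textstyle\sum_j\lambda_jZ_j,
\end{align*}
with $X_t$ as in \eqref{eq:dec} and $X_{t_0}=0$. Then $\dot q(t_0)=\Upsilon(t_0)$. Differentiating the first equation gives
\[
\ddot q+\Gamma(\dot q,\dot q)=F(t,\dot q)+\partial_tX_t+\nabla_{X_t}X_t+\sum_j\lambda_jZ_j .
\]
We conclude by \eqref{eq:dec} and Corollary~\ref{cor:K}.
\end{proof}

The substitution $\dot q=v+X_t$ is an instance of Goh's transformation \cite{Goh}.

\subsection{Fast transfers}

\begin{defn}
Let $U\subset Q$ be open. A set $R\subset U$ is \emph{invariant in $U$} if it is closed in $U$ and contains every geodesic arc $c\colon[0,1]\to U$ with $c(0)\in R$ and $\dot c(0)\in\K(c(0))$. A point $q$ is \emph{mobile} if, for every connected open $U\ni q$, the only set that is invariant in $U$ and contains $q$ is $U$.
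\end{defn}

\begin{lemma}\label{lem:rank}
Let $R$ be invariant in $U$. Then $R$ is preserved by the local flows in $U$ of the fields in $\Lie(\LL)$. If $U$ is connected, $R\neq\emptyset$, and
\begin{equation}\label{eq:rank}
\Lie_q(\LL)+\K(q)=T_qQ
\end{equation}
for all $q\in U$, then $R=U$. In particular, all points are mobile if \eqref{eq:rank} holds on $Q$.
\end{lemma}

\begin{proof}
If $Z\in\K$ and $q\in R$, then $Z(q)$ is the initial velocity of an arc in $R$. By the Nagumo--Brezis theorem \cite{Br}, a closed set with this property is preserved by $e^{sZ}$ for $s\ge0$. The fields whose flows preserve a closed set in both time directions form a Lie algebra, by the product formulas for the flows of a sum and of a bracket. This proves the first assertion.

Suppose that $\emptyset\ne R\ne U$. Near a boundary point of $R$ there is an open coordinate ball that is disjoint from $R$ and whose boundary contains a point $q\in R$. By \eqref{eq:rank} there are $X\in\Lie(\LL)$ and $Z\in\K$ such that $(X+Z)(q)$ points to the centre of the ball. For small $s>0$ the point $e^{sX}e^{sZ}(q)$ lies both in $R$ and in the ball, a contradiction.
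\end{proof}

\begin{lemma}\label{lem:move}
Let $q$ be mobile, $U\ni q$ connected and open, and $O\subset U$ open and nonempty. For every force $F$ and all $v_0\in T_qQ$, $t_0\in\R$ and $\delta>0$, there is a trajectory of $\Sigma_F$ in $U$ that starts at time $t_0$ with velocity $v_0$, has duration less than $\delta$, and ends in $O$.
\end{lemma}

\begin{proof}
Let $Z\in\K$, and let $c\colon[0,1]\to U$ be a geodesic with $\dot c(0)=Z(c(0))$. We claim that, from any time $t_1$ and any $v\in T_{c(0)}Q$, the system can reach any neighbourhood of $c(1)$ in arbitrarily short time without leaving $U$.

Take a smooth $\lambda\ge0$ with integral $1$ and support in $[0,\sigma]$. As $\sigma\to0$, the solution $y$ of $\nabla_{y'}y'=\lambda(s)Z(y)$ starting at rest at $c(0)$ converges to $c$ uniformly on $[0,1]$. Fix a small $\sigma$, and let $\xi$ solve
\[
\nabla_{\dot\xi}\dot\xi=F(t,\dot\xi)+\eta^{-2}\lambda\bigl((t-t_1)/\eta\bigr)Z(\xi),\qquad\dot\xi(t_1)=v .
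\]
Then $y_\eta(s)=\xi(t_1+\eta s)$ satisfies
\begin{equation}\label{eq:scale}
\nabla_{y_\eta'}y_\eta'=\eta^2F_0+\eta F_1y_\eta'+\lambda(s)Z
\end{equation}
and $y_\eta'(0)=\eta v$. Thus $y_\eta\to y$ uniformly on $[0,1]$ as $\eta\to0$. Since $\xi$ is strongly trackable, the claim follows.

Now let $R$ be the set of points of $U$ all of whose neighbourhoods can be reached from $(t_0,v_0)$, within $U$, in arbitrarily short time. This set is closed in $U$ and contains $q$. Let $c$ be a geodesic as above with $c(0)\in R$. For $p$ close to $c(0)$, the geodesic with initial velocity $Z(p)$ stays in $U$ and ends close to $c(1)$. We can reach such a point $p$ quickly and then apply the claim, whatever the velocity of arrival. Hence $c(1)\in R$. The same holds for the initial subarcs of $c$, since $\K$ is a cone. So $R$ is invariant, and $R=U$.
\end{proof}

\subsection{Waiting near a configuration}

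Given a Riemannian metric $g$ on an open set $U$, not necessarily related to $\nabla$, write $|v|^2=g(v,v)$ and $\rho(v)=|v|^2/2$. Given also finitely many vertical fields $A_h\in\g(U)$ and finitely many $Z_j\in\K$, define
\[
\mu(v)=\sum_h|A_h\rho(v)|+\sum_j g(Z_j,v)^-,\qquad v\in TU.
\]
Thus $\mu(v)>0$ exactly when one of the fields $\pm A_h$, $Z_j^V$ decreases $\rho$ at $v$.

\begin{defn}\label{def:hold}
A point $p$ is a \emph{holding point} if there are a neighbourhood $U$ of $p$, data $g,A_h,Z_j$ as above, finitely many $\Theta_i\in\g(U)$ with projections $\theta_i$, and a constant $C$ with the following property. For every unit vector $v\in TU$ there are numbers $a_i\in[-C,C]$ such that
\begin{equation}\label{eq:hold}
\Bigl|v+\sum_ia_i\theta_i\Bigr|\le C\mu(v),\qquad
S\rho(v)+\sum_ia_i\Theta_i\rho(v)\le C\mu(v).
\end{equation}
\end{defn}

At a velocity that cannot be braked, \eqref{eq:hold} asks that its effect on the configuration be cancelled without increasing $\rho$. The definition does not involve the force, and the holding points form an open set.

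\begin{remark}\label{rem:brake}
If $\mu>0$ on the unit sphere of $T_pQ$, then $p$ is a holding point: take $a_i=0$ and shrink $U$. This applies in particular when $\K(p)=T_pQ$.
\end{remark}

The proof below applies a Lyapunov function to an enlarged system with a cone of directions, a method used for stabilization by Bressan and Rampazzo \cite{BR}.

\begin{lemma}\label{lem:hold}
Let $p$ be a holding point, $O$ an open neighbourhood of $p$, $F$ a force and $J$ a compact interval. There are an open set $O'$ with $p\in O'\subset O$ and a time $T_0>0$ such that, for all $t_0\in J$ and all $v_0\in TO'$, some trajectory of $\Sigma_F$ on $[t_0,t_0+T_0]$ with initial velocity $v_0$ stays in $O$.
\end{lemma}

\begin{proof}
Take the data of Definition~\ref{def:hold}, and replace $U$ by a relatively compact neighbourhood of $p$ in $U\cap O$. Let $J'$ be a bounded open interval containing $J+[0,1]$, and put $\Phi=\log(1+\rho)$. At $(t,v)\in J'\times TU$ consider the vectors
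\[
G=S+F^V+\sum_ia_i\Theta_i^F+\sum_hc_hA_h^F+\sum_j\lambda_jZ_j^V,\qquad a_i,c_h\in\R,\quad\lambda_j\ge0 .
\]
The projection of $G$ to $Q$ is $v+\sum_ia_i\theta_i$. We claim that there is $C_1>0$ such that, for all $\eta\in(0,1]$ and all $(t,v)$, some choice of the coefficients gives
\begin{equation}\label{eq:key}
\Bigl|v+\sum_ia_i\theta_i\Bigr|+\eta\,G\Phi<C_1 .
\end{equation}

If $|v|\le1$, take all coefficients equal to zero. If some $A_h^F\rho(t,v)\ne0$, or some $g(Z_j,v)<0$, the corresponding coefficient alone can make the left-hand side negative.

In the remaining case $|v|>1$, all $g(Z_j,v)\ge0$, and $A_h\rho(v)=-g(P_{A_h},v)=O(|v|)$ for all $h$. Here and below the constants are uniform on $J'\times TU$. Since $A_h\rho$ is quadratic on the fibres, the unit vector $\hat v=v/|v|$ satisfies $\mu(\hat v)=O(1/|v|)$. Let $\hat a_i$ be given by \eqref{eq:hold} at $\hat v$, and take $a_i=|v|\hat a_i$ and $c_h=\lambda_j=0$. Then
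\[
\Bigl|v+\sum_ia_i\theta_i\Bigr|\le C|v|\mu(\hat v)=O(1).
\]
Moreover, $S\rho$ is cubic and $\Theta_i\rho$ is quadratic on the fibres, so
\[
G\rho\le C|v|^3\mu(\hat v)+g(F(t,v),v)+\sum_ia_i\,g(P_{\Theta_i},v)=O(|v|^2).
\]
Hence $G\Phi=G\rho/(1+\rho)$ is bounded above, and the claim is proved.

Choose $r>0$ such that the closed $g$-ball of radius $3r$ about $p$ in $U$ is compact. Let $O'$ be the open ball of radius $r$, and let $T_0=\min(1,r/C_1)$. Given $v_0\in TO'$, fix $\eta\in(0,1]$ with $\eta\Phi(v_0)\le r$.

The left-hand side of \eqref{eq:key} is continuous in $(t,v)$ and convex in the coefficients. A partition of unity therefore gives smooth functions $a_i$, $c_h$ and $\lambda_j\ge0$ on $J'\times TU$ that satisfy \eqref{eq:key} everywhere. Let $\Upsilon$ be the integral curve of the resulting field with $\Upsilon(t_0)=v_0$. As long as it exists and $t\le t_0+T_0$, integration of \eqref{eq:key} yields
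\[
{\rm length}\bigl(\tau_Q\circ\Upsilon|_{[t_0,t]}\bigr)+\eta\,\Phi(\Upsilon(t))\le\eta\,\Phi(v_0)+C_1T_0\le2r .
\]
Thus $\Upsilon$ remains in a compact subset of $TU$ and exists on $[t_0,t_0+T_0]$. Along it the coefficients are smooth functions of time, and Proposition~\ref{prop:ext} provides the required trajectory.
\end{proof}

\subsection{A new criterion for strong trackability}\label{S4.4}

\begin{thm}\label{thm:main}
Suppose that $Q$ has an open dense subset $\Omega$ consisting of mobile holding points. Then, for every force $F$, the system $\Sigma_F$ has the CTP, and every $\mathcal C^1$ curve starting at a mobile point is strongly trackable.

In particular, if $\Lie_q(\LL)+\K(q)=T_qQ$ for all $q\in Q$ and the holding points are dense, then $\Sigma_F$ has the SCTP for every force $F$.
\end{thm}

\begin{proof}
Let $U$ be connected and open, let $O\subset U\cap\Omega$ be open and nonempty, and let $s<s'$. We claim that every vector based at a mobile point of $U$ is the initial velocity of a trajectory $[s,s']\to U$ that ends in $O$.

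Apply Lemma~\ref{lem:hold} at a point of $O$, with $J=[s,s']$, to obtain $O'$ and $T_0$. By Lemma~\ref{lem:move} we can reach $O'$ within $U$ before time $s'$. We then stay in $O$ for a time $T_0$, or until $s'$ if that comes first. If $s'$ has not been reached, we are again at a mobile point, and we repeat the two steps. The time $T_0$ does not depend on the velocity, so the process stops after finitely many repetitions, at time $s'$ and at a point of $O$. The velocities agree at the junctions, so the concatenation is a trajectory. This proves the claim.

Let $\gamma$ be a $\mathcal C^1$ curve and $\epsilon>0$. Choose a subdivision $t_0<\dots<t_N$ of its domain and connected open sets $U_j\supset\gamma([t_{j-1},t_j])$ of diameter less than $\epsilon$. Put $U_{N+1}=U_N$. The sets $O_j=U_j\cap U_{j+1}\cap\Omega$ are open and nonempty. If $\gamma(t_0)$ is mobile, start with velocity $\dot\gamma(t_0)$ and apply the claim successively to $U_j$, $O_j$ and $[t_{j-1},t_j]$. The resulting trajectory stays within $\epsilon$ of $\gamma$.

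If $\gamma(t_0)$ is not mobile, take a geodesic $c\colon[0,1]\to U_1$ from $\gamma(t_0)$ to a point of $\Omega$. Start with velocity $\dot c(0)/\eta$ and zero control. By \eqref{eq:scale} with $\lambda=0$, for small $\eta$ the trajectory stays in $U_1$ and is in $\Omega$ at time $t_0+\eta<t_1$. From there we proceed as before.

The last assertion follows from Lemma~\ref{lem:rank}.
\end{proof}

The theorem applies when the unactuated momentum of the unforced system obeys a conservation law. The force is allowed to break that law.

\begin{corol}\label{cor:integral}
Let $E\colon TQ\to[0,\infty)$ be a first integral of the geodesic flow that is a quadratic form on each fibre. Suppose that $H=E^{-1}(0)$ is a bracket generating subbundle and that $\Sec(H)\subset\LL$. Then $\Sigma_F$ has the SCTP for every force $F$.
\end{corol}

\begin{proof}
Condition \eqref{eq:rank} holds on $Q$. If $X\in\Sec(H)$, then $X^VE=0$ and $SE=0$. Hence $\widetilde XE=0$ and, by \eqref{eq:triple}, $\sym XX^VE=0$. The last identity means that $\sym XX\in\Sec(H)$, so $\Sec(H)\subset\D$. Near any point there are therefore $\Theta_1,\dots,\Theta_n\in\g(U)$ that annihilate $E$ and whose projections form a frame.

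Choose a metric on $H$ and a bundle projection $v\mapsto v_H$ onto $H$, and define $g$ by $\rho=E+|v_H|^2/2$. Let the $Z_j$ be the elements of a local orthonormal frame of $H$ and their opposites, so that $\mu(v)\ge|v_H|$. Choose the $a_i$ with $v+\sum_ia_i\theta_i=0$. Only the term $|v_H|^2/2$ contributes to $S\rho$ and $\Theta_i\rho$, and its differential is $O(|v_H|)$ at unit vectors. So \eqref{eq:hold} holds locally, and every point is a holding point.
\end{proof}

For example, let $\nabla$ be the Levi-Civita connection of a metric $g_0$, and let $\xi_1,\dots,\xi_r$ be pointwise independent Killing fields. Suppose that $\Y$ spans their orthogonal complement, as it does for a body driven by changes of shape. If this complement is bracket generating, the corollary applies with $E(v)=\sum_ig_0(\xi_i,v)^2$.

\section{Necessary and sufficient conditions in corank one}\label{S5}

Throughout this section we assume that there is a subbundle $H\subset TQ$ with
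\begin{equation}\label{eq:H}
\operatorname{rank}H=n-1,\qquad\Y\subset\Sec(H)\subset\LL .
\end{equation}
This holds when $\Y$ spans a distribution of rank $n-1$. It can also hold with fewer controls, as in Section~\ref{ex:sub}.

\subsection{Three obstructions}

A \emph{defining form} on a nonempty open set $U$ is a one-form $\alpha$ with $\ker\alpha=H|_U$. We also regard $\alpha$ as a function on $TU$. Let $b_\alpha$ be the symmetric bilinear form given by
\[
b_\alpha(v,v)=(\nabla_v\alpha)(v)=S\alpha(v).
\]
Up to a factor, its restriction $b_\alpha|_H$ is the quadratic form used in \cite{BLL,NHG}. For $X\in\Sec(H)$ and a nowhere vanishing function $f$,
\begin{equation}\label{eq:b}
\begin{gathered}
\alpha(-\sym XX)=2b_\alpha(X,X),\qquad\widetilde X\alpha=2b_\alpha(X,\cdot),\\
b_{f\alpha}(v,v)=f\,b_\alpha(v,v)+df(v)\,\alpha(v).
\end{gathered}
\end{equation}
The first identity gives, for either sign,
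\begin{equation}\label{eq:half}
\pm b_\alpha(v,v)>0\ \text{ for some }v\in H_q\quad\Longrightarrow\quad\K(q)\supset\{v'\in T_qQ\mid\pm\alpha(v')\ge0\}.
\end{equation}

\begin{defn}
A \emph{Riccati form} is a defining form $\alpha$, on some open set $U$, such that
\[
(\nabla_v\alpha)(v)\ge\alpha(v)^2\qquad\text{for all }v\in TU.
\]
A \emph{wall} consists of a defining form $\alpha$ and a function $f$ on an open set $U$, such that $\{f=0\}$ is nonempty and $df=\alpha$ at each of its points. The wall is \emph{flat} if $b_\alpha|_H=0$ on $\{f=0\}$. It is \emph{one-way} if $b_\alpha|_H$ is positive semidefinite on $\{f\ge0\}$.
\end{defn}

The zero set of a wall is a hypersurface tangent to $H$. So there are no walls if $H$ is bracket generating.

\begin{lemma}\label{lem:nec}
\leavevmode
\begin{enumerate}
\item[(a)] If there is a Riccati form, then $\Sigma_0$ does not have the SCTP, and $\Sigma_F$ does not have the CTP for some force $F=F_0(q)$.
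\item[(b)] If there is a one-way wall, then $\Sigma_0$ does not have the CTP.
\item[(c)] If there is a flat wall, then $\Sigma_0$ does not have the SCTP.
\end{enumerate}
\end{lemma}

\begin{proof}
A trajectory $\xi$ close enough to a curve in $U$ lies in $U$, and then $w=\alpha(\dot\xi)$ satisfies
\[
\dot w=b_\alpha(\dot\xi,\dot\xi)+\alpha(F(t,\dot\xi)).
\]

(a) For $F=0$ we get $\dot w\ge w^2$. So no trajectory with $w(0)=2$ stays in $U$ during $[0,1]$. If $\alpha(F_0)=1$ on a smaller open set $U'$, then $\dot w\ge1+w^2$ there, and no trajectory stays in $U'$ during $[0,\pi]$.

For (b) and (c), take $F=0$ and put $z=f(\xi)$. The form $df-\alpha$ vanishes on the regular level set $\{f=0\}$, so it is $f$ times a smooth form. Write $\dot\xi=v_H+we$, where $v_H\in H$ and $e$ is a vector field with $\alpha(e)=1$. Along a given trajectory in $U$,
\[
\dot z=w+c_1(t)z,\qquad\dot w=b_\alpha(v_H,v_H)+c_2(t)w,
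\]
with $c_1,c_2$ bounded. The constants below may depend on the trajectory.

(b) Since $b_\alpha|_H$ is smooth and nonnegative on $\{f\ge0\}$, we have $b_\alpha(v_H,v_H)\ge-Cz^-$. Thus $m=z^-+w^-$ satisfies $\dot m\le C'm$ almost everywhere, and the set $\{z\ge0,\ w\ge0\}$ is forward invariant. A trajectory coming from $\{f<0\}$ enters this set when it first meets $\{f=0\}$. So a curve in $U$ that goes from $\{f<0\}$ to $\{f>0\}$ and back is not trackable.

(c) Now $|b_\alpha(v_H,v_H)|\le C|z|$, so $z(0)=w(0)=0$ implies $z\equiv0$. A curve in $U$ that starts at rest on $\{f=0\}$ and leaves this set is not strongly trackable.
\end{proof}

\subsection{Holding points and mobile points}

We now show that there are no other obstructions.

\begin{lemma}\label{lem:dich}
Every nonempty open subset of $Q$ contains
\begin{enumerate}
\item[(i)] a holding point, or
\item[(ii)] a nonempty open set $U$ with a defining form $\alpha$ and a subbundle $N\subset H|_U$, spanned by elements of $\D$, such that $\Delta=\Lie(\Sec(N))$ has constant rank and $b_\alpha$ is positive semidefinite on $TU$ with kernel $N$.
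\end{enumerate}
If there is no Riccati form, the holding points are dense.
\end{lemma}

\begin{proof}
In case (ii) we have locally $b_\alpha(v,v)\ge c\,\alpha(v)^2$ for a constant $c>0$, and $c\alpha$ is a Riccati form. So the last assertion follows from the first.

Let $U$ be a nonempty open set without holding points. We prove (ii), replacing $U$ by smaller nonempty open sets when needed. Fix a defining form $\alpha$ and a metric on $H$. Given a vector field $e$ with $\alpha(e)=1$, we write $v=v_H+\alpha(v)e$ and test Definition~\ref{def:hold} with
\begin{equation}\label{eq:rho}
\rho(v)=\tfrac12|v_H|^2+\tfrac12\alpha(v)^2 .
\end{equation}
We always include among the $Z_j$ a local orthonormal frame of $H$ and its opposite, so that $\mu(v)\ge|v_H|$.

\emph{Step 1: the kernel of $b_\alpha|_H$.} By \eqref{eq:half} and Remark~\ref{rem:brake}, the form $b_\alpha|_H$ is semidefinite at every point of $U$. Restrict to an open set where its rank is maximal, and change the sign of $\alpha$ if necessary. We may then assume that $b_\alpha|_H\ge0$ and that its kernel $N$ is a subbundle. By \eqref{eq:b}, the compactly supported sections of $N$ belong to $\D$. After shrinking $U$, the bundle $N$ has a frame $X_1,\dots,X_r$ made of elements of $\D$, and $\Delta$ has a frame made of iterated brackets of these fields.

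Let $\mathfrak n\subset\g(U)$ be the submodule generated by the iterated brackets of $\widetilde X_1,\dots,\widetilde X_r$. It is a Lie algebra, and it projects onto $\Sec(\Delta)$. The form $\widetilde X_i\alpha=2b_\alpha(X_i,\cdot)$ vanishes on $H$, so it is a multiple of $\alpha$. It follows that every $\Theta\in\mathfrak n$ satisfies $\Theta\alpha=\chi_\Theta\,\alpha$ for some $\chi_\Theta\in\mathcal C^\infty(U)$. The map $\Theta\mapsto\chi_\Theta$ is $\mathcal C^\infty(U)$-linear, and
\begin{equation}\label{eq:cocycle}
\chi_{[\Theta,\Theta']}=\theta\chi_{\Theta'}-\theta'\chi_\Theta .
\end{equation}

\emph{Step 2: normalization of $\alpha$.} Suppose that $A\in\mathfrak n$ is vertical and $\chi_A(p)\ne0$. With any $e$ in \eqref{eq:rho} we get $A\rho(\pm e(p))=\chi_A(p)$. Then $\mu>0$ on the unit sphere at $p$, and $p$ is a holding point, which is excluded.

Hence $\chi$ vanishes on vertical elements, and $\chi_\Theta=\beta(\theta)$ for a smooth section $\beta$ of $\Delta^*$. By \eqref{eq:cocycle}, $\beta$ is closed along the leaves of $\Delta$. In a Frobenius chart, the Poincar\'e lemma with parameters gives a function $\varphi$ with $d\varphi|_\Delta=\beta$. Replace $\alpha$ by $\exp(-\varphi)\alpha$. This changes neither $N$ nor the sign of $b_\alpha|_H$, and now
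\[
\Theta\alpha=0\qquad\text{for all }\Theta\in\mathfrak n .
\]
In particular, $N$ lies in the kernel of $b_\alpha$ on the whole of $TU$.

\emph{Step 3: positivity at one point.} We find $p\in U$ and $\zeta\in T_p^*Q$, vanishing on $\Delta_p$, such that
\begin{equation}\label{eq:pos}
v\mapsto b_\alpha(v,v)+\zeta(v)\alpha(v)\quad\text{is positive definite on }T_pQ/N_p .
\end{equation}
If $\Delta_p\subset H_p$ for some $p$, a large positive multiple of $\alpha_p$ will do, since $b_\alpha$ is positive definite on $H_p/N_p$.

Otherwise $\Delta\cap H$ is a subbundle of corank one in $\Delta$, and $b_\alpha$ is positive definite on $(\Delta\cap H)/N$. So there is $e\in\Sec(\Delta)$ with
\[
\alpha(e)=1,\qquad b_\alpha(e,\Delta\cap H)=0 .
\]
Put $\kappa=b_\alpha(e,e)$, and take $\Theta\in\mathfrak n$ with projection $e$. Use this $e$ in \eqref{eq:rho}. For a unit vector $v$ and $a=-\alpha(v)$ we have, locally uniformly,
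\begin{gather*}
v+ae=v_H,\\
S\rho(v)+a\,\Theta\rho(v)=\alpha(v)\,b_\alpha(v,v)+O(|v_H|)=\kappa\,\alpha(v)^3+O(|v_H|).
\end{gather*}

Suppose that $N\ne H$. By the first identity in \eqref{eq:b}, $e$ agrees locally with an element of $\K$. Adding this element to the $Z_j$ gives $\mu(v)\ge|v_H|+\alpha(v)^-$. If $\kappa\le0$ on $U$, then \eqref{eq:hold} holds locally, which is excluded. Thus $\kappa(p)>0$ at some point $p$.

Suppose that $N=H$. If $\kappa\equiv0$, then \eqref{eq:hold} again holds locally. So $\kappa(p)\ne0$ at some $p$. In this case we are free to replace $(\alpha,e)$ by $(-\alpha,-e)$, which changes the sign of $\kappa$. We may therefore assume $\kappa(p)>0$ here too.

In both cases define $\zeta$ at $p$ by $\zeta(e)=0$ and $\zeta|_H=-2b_\alpha(e,\cdot)|_H$. It vanishes on $\Delta_p$. The form in \eqref{eq:pos} equals $b_\alpha(v_H,v_H)+\kappa(p)\alpha(v)^2$, so \eqref{eq:pos} holds.

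\emph{Step 4: conclusion.} Near $p$, choose a function $f$ that is constant on the leaves of $\Delta$, with $f(p)=1$ and $df_p=\zeta$. Both $df$ and $\alpha$ vanish on $N$. By \eqref{eq:b}, $N$ lies in the kernel of $b_{f\alpha}$ at every point. By \eqref{eq:pos}, the form induced by $b_{f\alpha}$ on $TU/N$ is positive definite at $p$, and hence near $p$. This is (ii) for $f\alpha$.
\end{proof}

\begin{lemma}\label{lem:walls}
If there is no one-way wall, the mobile points contain an open dense set. If there is no flat wall either, all points are mobile.
\end{lemma}

\begin{proof}
Let $R$ be nonempty and invariant in a connected open set $U$. By Lemma~\ref{lem:rank}, $R$ is a union of orbits of the family $\Sec(H)$ restricted to $U$. By the orbit theorem \cite{Su}, each orbit is an immersed submanifold whose tangent spaces contain $H$. So an orbit is either open or a hypersurface tangent to $H$.

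Near any point, take a frame $X_1,\dots,X_{n-1}$ of $H$ and a curve $c$ transverse to $H$. The map
\[
(x,s)\mapsto e^{x_1X_1}\cdots e^{x_{n-1}X_{n-1}}(c(s))
\]
defines coordinates on a small box in which $\partial_s$ is transverse to $H$. Each slice $\{s={\rm const}\}$ lies in one orbit, so $R$ is a union of slices in the box. Normalize the defining form by $\alpha(\partial_s)=1$. If a slice $\{s=s_0\}$ lies in $R\setminus\intr R$, then its orbit is not open, and $(\alpha,s-s_0)$ is a wall.

\emph{If there is no flat wall, then $\intr R\ne\emptyset$.} Otherwise any slice in $R$ gives a wall, and $b_\alpha|_H\ne0$ at one of its points. By \eqref{eq:half}, $R$ contains a geodesic arc leaving this point transversally to the slice. Then $R$ contains an interval of slices, a contradiction.

\emph{If there is no one-way wall and $\intr R\ne\emptyset$, then $R=U$.} Otherwise take a box around a boundary point of $\intr R$ in $U$. In this box, $\intr R$ corresponds to a nonempty proper open set of values of $s$. One of its components has an endpoint inside the range of $s$. After translating and possibly reversing $s$, we may assume that $R$ contains the slices with $0\le s<\delta$, and that the slice $s=0$ does not meet $\intr R$. Let $q$ be a point of this slice.

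The wall $(\alpha,s)$ is not one-way on any neighbourhood of $q$. So there are points $q_i\to q$, with $0\le s(q_i)<\delta$, at which $b_\alpha|_H$ takes a negative value. These points lie in $R$. By \eqref{eq:half}, the geodesics leaving them with velocity $-\partial_s$ stay in $R$ for a time independent of $i$, for $i$ large. Since $R$ is closed, the same is true of the geodesic leaving $q$ with velocity $-\partial_s$. Hence $R$ contains all slices with $s<0$ small, and $q\in\intr R$, a contradiction.

These two statements prove the second assertion. For the first, let $\Omega_1$ be the open set of points $q$ at which $b_\alpha|_H$ is indefinite or $\Lie_q(\Sec(H))=T_qQ$. Condition \eqref{eq:rank} holds on $\Omega_1$. If $R$ contains a point of $\Omega_1$, then it contains a neighbourhood of that point by Lemma~\ref{lem:rank}, and so $R=U$. Thus the points of $\Omega_1$ are mobile.

Finally, suppose that a nonempty open set is disjoint from $\Omega_1$. On it $H$ is integrable, so locally there is a defining form $df$, and $b_{df}|_H$ is semidefinite at each point. On a smaller open set its rank and sign are constant. Changing the sign of $f$ if necessary and adding a constant, we obtain a one-way wall. Hence $\Omega_1$ is dense.
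\end{proof}

\subsection{Characterization of the tracking properties}

\begin{thm}\label{thm:iff}
Assume \eqref{eq:H}. The following are equivalent:
\begin{enumerate}
\item $\Sigma_F$ has the SCTP for every force $F$;
\item $\Sigma_0$ has the SCTP;
\item there is no Riccati form, no one-way wall and no flat wall;
\item all points are mobile and the holding points are dense.
\end{enumerate}
Moreover, $\Sigma_F$ has the CTP for every force $F$ if and only if there is no Riccati form and no one-way wall. If $H$ is bracket generating, each of these properties is equivalent to the absence of Riccati forms.
\end{thm}

\begin{proof}
Clearly (1) implies (2). Lemma~\ref{lem:nec} shows that (2) implies (3). Lemmas~\ref{lem:dich} and~\ref{lem:walls} show that (3) implies (4), and Theorem~\ref{thm:main} shows that (4) implies (1).

For the CTP, necessity follows from Lemma~\ref{lem:nec}(a) and (b). Conversely, if there is no Riccati form and no one-way wall, Lemmas~\ref{lem:dich} and~\ref{lem:walls} give an open dense set of mobile holding points, and Theorem~\ref{thm:main} applies. The last assertion holds because a bracket generating $H$ has no walls.
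\end{proof}

For left-invariant systems we can also decide the CTP of the unforced system.

\begin{corol}\label{cor:group}
Let $Q$ be a Lie group, let $\nabla$ and $Y_1,\dots,Y_k$ be left-invariant, and assume \eqref{eq:H}. Then $\Sigma_0$ has the CTP if and only if $\Lie_q(\D)=T_qQ$ for all $q$ or conditions {\rm(1)--(4)} of Theorem~\ref{thm:iff} hold.
\end{corol}

\begin{proof}
The first alternative is sufficient by Proposition~\ref{prop:comp}, and the second is trivially so. Assume that $\Sigma_0$ has the CTP. Left translations preserve $\K$, $\D$, the set of mobile points and the set of holding points. By Lemmas~\ref{lem:nec}(b) and~\ref{lem:walls}, some point is mobile, so all are. If there is a holding point, then (4) holds.

Otherwise Lemma~\ref{lem:dich}(ii) holds on some $U$, and it suffices to show that $\Delta=TU$. Suppose not. After shrinking $U$, there is a function $f$ with $df\ne0$ and $df|_\Delta=0$, and
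\[
b_\alpha(v,v)\ge c\bigl(\alpha(v)^2+df(v)^2\bigr)
\]
for some $c>0$. For a trajectory $\xi\colon[0,1]\to U$, put $w=\alpha(\dot\xi)$, $z=f(\xi)$ and $\phi=\sin\pi t$. Then
\[
c\int_0^1\phi^2(w^2+\dot z^2)\le\int_0^1\phi^2\dot w=-2\int_0^1\phi\dot\phi\,w\le c\int_0^1\phi^2w^2+\frac1c\int_0^1\dot\phi^2 .
\]
So $z$ is $\frac12$-H\"older on $[\frac13,\frac23]$, with a constant independent of $\xi$. This bound passes to uniform limits, and some smooth curves in $U$ violate it. This contradicts the CTP.
\end{proof}

\section{Examples}\label{S6}

\subsection{The ellipsoidal submarine}\label{ex:sub}

We take the model of \cite{CS,BS10,BS15}. Here $Q={\rm SE}(3)$, and the body velocities $(\omega,v)$ are the components of the velocity in a left-invariant frame $e_1,\dots,e_6$. The impulses $\Pi_i=J_i\omega_i$ and $P_i=M_iv_i$, with $J_i,M_i>0$, obey Kirchhoff's equations
\[
\dot\Pi=\Pi\times\omega+P\times v+(u_1,u_2,0),\qquad\dot P=P\times\omega+(0,0,u_3).
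\]
The control vector fields are multiples of $e_1,e_2,e_6$. From the equations one reads
\[
\sym{e_j}{e_j}=0,\qquad\sym{e_1}{e_6}=-\frac{M_3}{M_2}e_5,\qquad\sym{e_2}{e_6}=\frac{M_3}{M_1}e_4 .
\]
Thus $e_1,e_2,e_6\in\D$ and $e_4,e_5\in\LL$. So \eqref{eq:H} holds for $H=\ker\alpha$, where $\alpha=\Pi_3$. This subbundle is bracket generating, because $[e_1,e_2]=e_3$. Moreover,
\[
S\alpha=(J_1-J_2)\omega_1\omega_2+(M_1-M_2)v_1v_2 .
\]
If $J_1\ne J_2$ or $M_1\ne M_2$, then $b_\alpha|_H$ is indefinite and there is no Riccati form. If $J_1=J_2$ and $M_1=M_2$, then Corollary~\ref{cor:integral} applies with $E=\Pi_3^2$.

Therefore \emph{the submarine has the SCTP for all $J_i,M_i>0$ and every added force that is affine in the velocities}. This includes gravity, buoyancy, linear drag and time-dependent torques about the third axis. The new case is the symmetric one, for which \cite{BS15} proves the CTP of the unforced system.

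\subsection{The cones do not determine the tracking property}

On $\R^4$, with coordinates $(x_1,x_2,x_3,z)$, let $\alpha=dz-x_1dx_3$ and $w=\dot z-x_1\dot x_3$. For $\nu\in\R$, consider the affine connection control system
\[
\ddot x_i=u_i\quad(i=1,2,3),\qquad\dot w=\dot x_3^2+\nu x_1\dot x_2w .
\]
The control fields $\partial_{x_1}$, $\partial_{x_2}$ and $\partial_{x_3}+x_1\partial_z$ span the bracket generating subbundle $H=\ker\alpha$. For all $\nu$ and all $l\ge1$, the cone $\K_l(q)$ is the half-space $\{\alpha\ge0\}$. So neither the criterion of \cite{BS10} for the SCTP nor Theorem~\ref{thm:old} applies. Proposition~\ref{prop:comp} does not give the CTP either, since $\D$ is spanned by the commuting fields $X_1=\partial_{x_1}$ and $X_2=\partial_{x_2}$.

By \eqref{eq:b}, $\widetilde X_1\alpha=0$ and $\widetilde X_2\alpha=\nu x_1\alpha$. The vertical field $A=[\widetilde X_1,\widetilde X_2]$ thus satisfies $A\alpha=\nu\alpha$. If $\nu\ne0$, every point is a holding point, as in Step~2 of Lemma~\ref{lem:dich}, and the SCTP holds for every force. If $\nu=0$, then
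\[
S(e^z\alpha)=e^z(\dot x_3^2+x_1\dot x_3w+w^2).
\]
So $e^z\alpha$ is a Riccati form on $\{|x_1|<1,\ z<-1\}$, and the unforced system does not have the SCTP.

\subsection{Limits of the results}\label{ex:limits}

Let $B\colon\R^r\to\R^r$ be a homogeneous quadratic map. On $\R^{3r}$ put $w_i=\dot z_i-x_i\dot y_i$ and consider
\[
\ddot x_i=u_i,\qquad\ddot y_i=u_{r+i},\qquad\dot w=B(w).
\]
The control fields span a bracket generating subbundle $H$ of corank $r$, and $\K_l=\Sec(H)$ for all $l$. The unforced system thus satisfies all the hypotheses of Theorem~\ref{thm:old} and has the CTP.

For $r=1$ and $B(w)=w^2$, the form $dz_1-x_1dy_1$ is a Riccati form. By Lemma~\ref{lem:nec}(a), the conclusion of Theorem~\ref{thm:old} cannot be strengthened to the SCTP, and its assumption on the force cannot be dropped, without a further hypothesis.

For $r=2$ and $B(w)=(0,w_1^2)$, the function $w(t)$ exists for all times and does not depend on the controls. Given an initial velocity, let $X_0$ be the constant combination of the control fields that matches its components $\dot x,\dot y$. Every solution of
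\[
\dot q=\sum_iw_i(t)\partial_{z_i}+X_0+\sum_ja_j(t)Y_j
\]
from the given point, with $a_j$ smooth and $a_j(0)=0$, is a trajectory with that initial velocity. By Lemma~\ref{lem:brackets}, $\Sigma_0$ has the SCTP. However, the force $F=w_2\partial_{z_1}$ gives $\ddot w_1=w_1^2$, and the solution with $w(0)=(1,1)$ blows up in finite time for all controls. So the equivalence of (1) and (2) in Theorem~\ref{thm:iff} does not extend to corank two.

\begin{thebibliography}{99}

\bibitem{Ag} A.~Agrachev, ``Good Lie brackets'' for control affine systems, arXiv:2305.12879.

\bibitem{ABS} A.~Agrachev, Yu.~Baryshnikov, A.~Sarychev, Ensemble controllability by Lie algebraic methods, ESAIM Control Optim. Calc. Var. 22 (2016) 921--938.

\bibitem{BS10} M.~Barbero-Li\~n\'an, M.~Sigalotti, High-order sufficient conditions for configuration tracking of affine connection control systems, Systems Control Lett. 59 (2010) 491--503; arXiv:0911.5365.

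\bibitem{BS15} M.~Barbero-Li\~n\'an, M.~Sigalotti, New high order sufficient conditions for configuration tracking, Automatica 62 (2015) 222--226; arXiv:1501.04026.

\bibitem{BP} K.~Beauchard, E.~Pozzoli, Small-time controllability of affine systems and quadratic Lie brackets, arXiv:2611.02293.

\bibitem{BR} A.~Bressan, F.~Rampazzo, Moving constraints as stabilizing controls in classical mechanics, Arch. Ration. Mech. Anal. 196 (2010) 97--141.

\bibitem{Br} H.~Brezis, On a characterization of flow-invariant sets, Comm. Pure Appl. Math. 23 (1970) 261--263.

\bibitem{BL} F.~Bullo, A.~D.~Lewis, Geometric Control of Mechanical Systems, Texts in Applied Mathematics 49, Springer, New York, 2005.

\bibitem{BLL} F.~Bullo, A.~D.~Lewis, K.~M.~Lynch, Controllable kinematic reductions for mechanical systems: concepts, computational tools, and examples, in: Proceedings of MTNS, Notre Dame, 2002.

\bibitem{BLy} F.~Bullo, K.~M.~Lynch, Kinematic controllability for decoupled trajectory planning in underactuated mechanical systems, IEEE Trans. Robot. Automat. 17 (2001) 402--412.

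\bibitem{CM} T.~Chambrion, A.~Munnier, On the locomotion and control of a self-propelled shape-changing body in a fluid, arXiv:0909.3860.

\bibitem{CS} T.~Chambrion, M.~Sigalotti, Tracking control for an ellipsoidal submarine driven by Kirchhoff's laws, IEEE Trans. Automat. Control 53 (2008) 339--349.

\bibitem{CGJK} Y.~Chitour, E.~Grong, F.~Jean, P.~Kokkonen, Horizontal holonomy and foliated manifolds, arXiv:1511.05830.

\bibitem{Goh} B.~S.~Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control 4 (1966) 716--731.

\bibitem{Liu} W.~Liu, An approximation algorithm for nonholonomic systems, SIAM J. Control Optim. 35 (1997) 1328--1365.

\bibitem{NHG} J.~Nightingale, R.~Hind, B.~Goodwine, A stopping algorithm for mechanical systems underactuated by one control, Workshop on the Algorithmic Foundations of Robotics, 2008.

\bibitem{RT} M.~Rissel, M.~Tucsnak, Approximate tracking controllability of systems with quadratic nonlinearities, arXiv:2511.12634.

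\bibitem{Su} H.~J.~Sussmann, Orbits of families of vector fields and integrability of distributions, Trans. Amer. Math. Soc. 180 (1973) 171--188.

\bibitem{SL} H.~J.~Sussmann, W.~Liu, Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories, in: Proceedings of the 30th IEEE Conference on Decision and Control, Brighton, 1991.

\end{thebibliography}

\end{document}
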